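# Learning to Plan for Movable Objects: The Tour Length Determines the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that repeatedly searches a known scene for movable objects has to learn where they tend to be while keeping its paths short. Rudra et al. (2022) cast this task as a contextual bandit with logistic detection probabilities. They gave a regret bound of order $e^Bk^{3/2}\sqrt{(k+D)DT}$ for $T$ episodes, $k$ vantage points, $D$ features and parameter norm $B$. We give a planner with regret $\widetilde O(\Lambda\sqrt{DT}+\Lambda\kappa D^2)$. Here $\Lambda$ is the length of a shortest tour through the vantage points, and $\kappa$ is a constant unless a single vantage point is almost sure to reveal the object. In a two-dimensional room the leading term is $\sqrt{kDT}$, and $B$ enters it only through logarithms. We also prove a lower bound that matches the leading term up to logarithms, in every scene and for every set of vantage points none of which is redundant.

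## 1 Introduction

A household robot sent to fetch a pair of glasses usually knows the floor plan, but not where the glasses were left. It must choose vantage points and an order in which to visit them. If the detection probabilities are known, this is a Weighted Minimum Latency Problem. Rudra et al. [1] study the case in which these probabilities follow an unknown logistic model and are learned from the searches themselves. Their main theorem bounds the regret by

$$
\widetilde O\Big((1-p)k^2\sqrt T+e^{B}D_M\,k^{3/2}\sqrt{(1-p)(k+D)DT}\Big), \tag{1}
$$

where $D_M$ is the diameter of the scene and $p$ is the probability of a detection failure. They give no lower bound.

Related results on logistic bandits fall into two groups. Both involve the curvature constant $\bar\kappa=\max 1/\sigma'$ of the sigmoid $\sigma$. In a search problem, $\bar\kappa$ is at least $k$ and can be of order $e^B$.

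The first group moves $\bar\kappa$ to a lower-order term and has leading term $D\sqrt T$ [2, 3]. The closest of these works is that of Liu et al. [4], who obtain $\widetilde O(D\sqrt T+\bar\kappa D^2)$ for combinatorial actions, up to smoothness constants of the objective.

The second group uses the layering technique of Auer [5] to reach $\sqrt{DT}$ when one of finitely many arms is played per round. The results in [6, 7] need diverse stochastic contexts. Bae and Lee [8] remove that requirement, with regret $\widetilde O(\bar\kappa\sqrt{DT}+\bar\kappa^{2.5}D^{2.5})$. These results do not cover paths, whose cost is not the sigmoid of a linear form. Outside both groups, Perrault et al. [9] learn to search for a single hidden object, without features and with a different objective.

In this paper we replace (1) by

$$
\widetilde O\Big(\Lambda\sqrt{(1-p)DT}+\Lambda\kappa D^2\Big)
$$

for grid maps, and for continuous two-dimensional scenes with Lipschitz features. We also show that the first term is optimal. Unlike $\bar\kappa$, the constant $\kappa$ is unaffected by small detection probabilities. For arbitrary feature maps we still improve (1) by a factor of at least $\sqrt k\,e^{B/2}$, up to logarithms.

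The planner works through layers of increasing accuracy. (1) It keeps only lower estimates of the detection probabilities. The true probabilities along a path add up to one, so the mass missing from the estimates certifies the error in the path's cost. (2) It uses this certificate to discard poor paths. (3) It sharpens the estimates it already has, with a separate regression for each level of accuracy. (4) If too much mass is still missing, that mass must lie on points that have no estimate yet, and the planner explores them. This order keeps each regression's design independent of its own noise. It also means that unlikely points never have to be estimated well.

Section 2 contains the model, the algorithm and the upper bound. Section 3 states the lower bounds, and Section 4 lists what remains open. The proofs are in the appendices, where further borrowed techniques are credited.

## 2 Model and Algorithm

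**Model.** Let $\mathcal F$ be the set of feasible points, with shortest-path metric $\mathrm{dist}$ and diameter $D_M$. From $x\in\mathcal F$ the robot sees a set $V(x)$. Object $i\in[n]$ is placed according to an unknown distribution $\mathbb P_i$. At every vantage point $x$,

$$
p_i(x):=\mathbb P_i(V(x))=\sigma(\theta^\top\phi(i,x)),\qquad \sigma(z)=\frac{e^z}{1+e^z}.
$$

The features $\phi(i,x)\in\mathbb R^D$ are known and have norm at most 1. The vector $\theta$ is unknown, and $\|\theta\|\le B$ for a known $B\ge1$.

Rudra et al. make two modelling assumptions: overlaps between the visibility sets along a path are disregarded, and the object is found unless the detector fails. We state these as a condition on the vantage points. For each object $i$ and starting point, the planner is given a nonempty collection of *admissible* sets $U\subseteq\mathcal F$ of size $k\ge2$, each satisfying:

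> **(P)** Almost surely, $y\sim\mathbb P_i$ lies in exactly one of the sets $V(x)$, $x\in U$.

An admissible path is any ordering of an admissible set. Some condition of this kind is needed. If paths were not required to find the object, the cost (2) below would be minimized by staying at the start. If overlaps were allowed, no planner could guarantee $\sqrt T$ regret (Proposition 3). We take the collections to be finite, and remove this restriction after Theorem 1.

**Planning and Regret.** The objects $i_t$ and starting points $x_{0,t}$ form an arbitrary sequence, fixed in advance and revealed one episode at a time. In episode $t$ the planner chooses an admissible path $J_t=\langle x_1,\dots,x_k\rangle$. The position $y_t\sim\mathbb P_{i_t}$ is drawn independently of the past.

With probability $p<1$, independently of everything else, the detector fails and nothing is found. Otherwise the robot stops at the point that sees $y_t$. It learns only which point this was. By (P), that determines $Y(x)=\mathbf 1\{y_t\in V(x)\}$ for every $x$ on the path.

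With $x_0=x_{0,t}$, define

$$
d_\ell(J)=\sum_{j\le \ell}\mathrm{dist}(x_{j-1},x_j),\qquad C_t(J)=\sum_{\ell=1}^k p_{i_t}(x_\ell)\,d_\ell(J). \tag{2}
$$

As in [1], the penalty for a failure cancels, and the regret against the best admissible paths is

$$
R_T=(1-p)\sum_{t=1}^T\Big(C_t(J_t)-\min_J C_t(J)\Big).
$$

Our bounds involve three quantities.

* $\Lambda$ is the supremum, over admissible sets, of the length of a shortest closed tour through the set. Always $\Lambda\le kD_M$.
* $\kappa=\sup_{i,x}1/(1-p_i(x))$, taken over vantage points. Always $\kappa\le1+e^B$. If no point sees an object with probability above $0.9$, then $\kappa\le10$.
* $N$ is the least number such that, for each $i$, the features $\phi(i,x)$ of the vantage points can be split into $N$ cells of diameter at most $1/(BT)$. Always $N\le\min\{|\mathcal F|,(1+4BT)^D\}$.

**Algorithm.** Fix $T\ge2$ and $\delta\in(0,1)$, and set

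$$
S=\lceil\log_2T\rceil,\qquad \epsilon_s=2^{-s},\qquad L=\min\{kD_M,\,(2S+1)\Lambda\},
$$

$$
\iota=\log\frac{20BDT^3}{\delta},\qquad \nu=\iota+\log N,\qquad \rho_\tau=\frac{\tau}{256\,(\sqrt\nu+\tau\sqrt{D\iota})}.
$$

Within an episode we write $\phi(x)=\phi(i_t,x)$. A point is either *unresolved* or *resolved*. A resolved point carries an estimate $c(x)$ of $\theta^\top\phi(x)$ and a radius $\tau(x)\in\{32^{-1},32^{-2},\dots\}$. Let $\underline p(x)=\sigma(c(x)-2\tau(x))$ if $x$ is resolved, and $\underline p(x)=0$ otherwise. The *missing mass* and the *lower cost* of a path are

$$
m(J)=1-\sum_\ell\underline p(x_\ell),\qquad \underline C(J)=d_1(J)+\sum_\ell\underline p(x_\ell)\big(d_\ell(J)-d_1(J)\big).
$$

Each layer $s<S$ stores two kinds of data across episodes. The first is a list $\mathcal Q_s$ of features of points at which the object was found. Let $\Theta$ be the compact set of all $\vartheta$ with $\|\vartheta\|\le B$ whose predicted probabilities add up to one on every admissible set. It contains $\theta$. Define

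$$
\mathcal L_s(\vartheta)=-\sum_{\phi\in\mathcal Q_s}\log\sigma(\vartheta^\top\phi),\qquad
\Theta_s=\Big\{\vartheta\in\Theta:\mathcal L_s(\vartheta)\le\min_\Theta\mathcal L_s+3D\iota\Big\}.
$$

The second is, for each radius $\tau>\epsilon_s/32$, a list $\mathcal R_{s,\tau}$ of records $(\phi,c,\omega,Y)$. Let $\sigma_{c,\tau}$ equal $\sigma$ on $[c-\tau,c+\tau]$ and continue along the tangent lines outside this interval. Put

$$
H_{s,\tau}=B^{-2}I+\sum_{\mathcal R_{s,\tau}}\omega\,\sigma'(c)\,\phi\phi^\top ,
$$

and let $\widehat\theta_{s,\tau}$ solve

$$
B^{-2}\vartheta+\sum_{\mathcal R_{s,\tau}}\omega\big(\sigma_{c,\tau}(\vartheta^\top\phi)-Y\big)\phi=0. \tag{3}
$$

The left side is the gradient of a strongly convex function, so the solution exists and is unique.

---

**Algorithm 1: Planning with missing-mass certificates**

All lists start empty. Ties are broken by a fixed rule.

In episode $t$, let $\mathcal A$ be the set of admissible paths with $d_k-d_1\le L$, and mark all points unresolved. For $s=0,1,\dots,S$:

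1. **Prune.** Keep in $\mathcal A$ only the paths with $\underline C(J)\le\min_{\mathcal A}\underline C+L\epsilon_s$. If $s=S$, follow one of them and end the episode.

2. **Explore resolved points.** Call a resolved point *active* if $\tau(x)>\epsilon_s/32$. Call an active point *blocked* if $w(x):=\|\phi(x)\|_{H_{s,\tau(x)}^{-1}}>\rho_{\tau(x)}$. Suppose some $J\in\mathcal A$ satisfies
$$\sum_{x\in J\text{ blocked}}\sigma'(c(x))\,\tau(x)>\epsilon_s/32 .$$
Then follow $J$ and end the episode. If there was no failure, add to $\mathcal R_{s,\tau(x)}$, for each blocked $x\in J$, the record $\big(\phi(x),\,c(x),\,\rho_{\tau(x)}^2/w(x)^2,\,Y(x)\big)$.

3. **Update.** For each active point that is not blocked, set $c(x)\leftarrow\widehat\theta_{s,\tau(x)}^\top\phi(x)$ and then $\tau(x)\leftarrow\tau(x)/32$. For each unresolved point, compute the minimum and maximum of $\vartheta^\top\phi(x)$ over $\Theta_s$. If they differ by at most $1/16$, resolve $x$, with $c(x)$ their average and $\tau(x)=1/32$.

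4. **Explore unresolved points.** Suppose some $J\in\mathcal A$ has $m(J)>\epsilon_s/2$. Then follow $J$ and end the episode. If the object was found at $x$, append $\phi(x)$ to $\mathcal Q_s$.

---

The algorithm does not need to know $p$ or $\kappa$.

**Regret Analysis.** Our main result is proved in Appendix A.

**Theorem 1.** *For every sequence of objects and starting points, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
R_T=O\Big(L\sqrt{(1-p)\,DT\,\iota\,(\iota+\log N)}+L\,\kappa\,D^2\iota^3\Big).
$$

*Here $L=O(\Lambda\log T)$, $\iota=O(\log(BDT/\delta))$, and the hidden constants are absolute.*

The number of admissible sets does not appear in the bound. If they form a continuum, the vectors $(d_\ell(J),\phi(x_\ell))_{\ell\le k}$ still range over a bounded set. In each episode, finitely many admissible sets therefore approximate every path's cost to within $\Lambda/T$, uniformly over $\|\theta\|\le B$. Running the algorithm on these adds at most $\Lambda$ to the regret. The discretization term $k^2\sqrt T$ of (1) thus disappears.

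For the comparison with (1), suppose as in [1] that the scene has $\epsilon$-covers of size at most $A/\epsilon^2$ for all $\epsilon\le D_M$. Then $\Lambda\le8\sqrt{Ak}$ by Lemma 1. Moreover, $\log N$ is a logarithmic factor if the map is a finite grid or if $\phi$ is Lipschitz in $x$. In both cases

$$
R_T=\widetilde O\Big(\sqrt{(1-p)\,A\,k\,D\,T}+\kappa D^2\sqrt{Ak}\Big).
$$

Removing $e^B$ always matters, because (P) gives $k\sigma(-B)\le1$, that is, $e^B\ge k-1$.

With no assumption on the scene, the features or $\kappa$, we can use $L\le kD_M$, $\log N=O(D\iota)$ and $\kappa\le1+e^B$. We also have $R_T\le3(1-p)LT$ by Lemma 4(a). Together these give $R_T=\widetilde O\big(e^{B/2}D_MkD\sqrt{(1-p)T}\big)$, which improves (1) by a factor of at least $\sqrt k\,e^{B/2}$, up to logarithms.

## 3 Lower Bounds

The next theorem applies to any given scene and vantage points. Only the features, the starting point and the objects are chosen adversarially.

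**Theorem 2.** *Consider any scene in which every two feasible points are joined by a shortest path. Let $U$ be any set of $k\ge2$ points, each of which sees some location that the others do not, and let $\Lambda$ be its tour length. Let $D\ge2$, $B\ge2\log(512k)+2$ and $(1-p)T\ge D^2$.*

*With $U$ as the only admissible set, there are a feature map and a sequence of episodes such that every planner has*

$$
\mathbb E R_T\ge2^{-19}\,\Lambda\sqrt{(1-p)(D-1)T}
$$

*on some instance with $\|\theta\|\le B$ and $\kappa\le16$.*

Here $N\le k$. Taking $\delta=1/T$ in Theorem 1, we conclude that for every such $U$ the minimax expected regret over instances with $\kappa\le16$ is

$$
\widetilde\Theta\big(\Lambda\sqrt{(1-p)DT}\big)\qquad\text{whenever }(1-p)T\ge D^3 .
$$

For example, $\Lambda$ is of order $D_M\sqrt k$ for a grid of points in an empty square. It is of order $D_Mk$ for points at the ends of $k$ equal corridors that meet at a junction.

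Neither the absence of overlaps nor the factor $\kappa$ can be dropped from Theorem 1.

**Proposition 3.** *Let $p=0$, $n=1$ and $T\ge2$.*

*(a) Suppose "exactly one" in (P) is weakened to "at least one", with costs still given by (2). Then every planner has worst-case expected regret $\Omega(T^{2/3})$, already for $k=D=\Lambda=3$ and $B=2$.*

*(b) Under (P), there is a family of instances with $k=2$, $D,B=O(\log T)$, $N\le4T$ and $\kappa=T^{O(1)}$ on which every planner has worst-case expected regret at least $\Lambda T/20$. Hence $\kappa$ cannot be replaced by any power of $\log\kappa$.*

Both results are proved in Appendix B.

## 4 Limitations and Future Work

Like the theorem of [1], our guarantee is statistical. Algorithm 1 solves NP-hard problems over paths, and it also optimizes over the possibly nonconvex sets $\Theta_s$. We have not tested it on a robot, and we do not know whether an approximate latency solver suffices for the same rate. We have not determined the optimal lower-order term. The proof uses the fact that objects and starting points do not react to earlier outcomes. Finally, Proposition 3(a) suggests that heavily overlapping views call for a model of the probabilities of first detection, in place of the marginals in (2).

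# APPENDIX

## A Theoretical Underpinning

We prove five lemmas and then Theorem 1. We often use that $\sigma'=\sigma(1-\sigma)\le\sigma$, and that $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz.

We also use a standard concentration bound. Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$, and let $b>0$. Each of the inequalities

$$
\sum X_t\le2\sum\mu_t+b,\qquad\qquad \sum\mu_t\le2\sum X_t+2b \tag{4}
$$

holds for all partial sums with probability at least $1-e^{-b}$. This follows from Ville's inequality, since conditionally $\mathbb Ee^{X_t}\le e^{2\mu_t}$ and $\mathbb Ee^{-X_t}\le e^{-\mu_t/2}$.

For a finite set $U$, let $n_U(r)$ be the number of components of the graph that joins points of $U$ at distance at most $r$. By Kruskal's algorithm, a minimum spanning tree has length $\int_0^\infty(n_U(r)-1)\,dr$. Doubling the tree shows that

$$
\text{the tour length of }U\text{ is at most }\ 2\int_0^\infty(n_U(r)-1)\,dr. \tag{5}
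$$

To *finish by the tour* means to follow a shortest tour of $U$ from the current point, skipping points already visited. This reaches every remaining point within a further distance $\Lambda$.

**Lemma 1.** *(a) In every episode, some admissible path with $d_k-d_1\le L$ has cost at most $\min_JC_t(J)+\Lambda/T$.*

*(b) If the scene has $\epsilon$-covers of size at most $A/\epsilon^2$ for all $\epsilon\le D_M$, then $\Lambda\le8\sqrt{Ak}$.*

*Proof.* (a) If $L=kD_M$, every path meets the length constraint. Otherwise take an optimal path and let $G_\ell=\sum_{j>\ell}p_{i_t}(x_j)$. Finishing by the tour after $x_\ell$ cannot lower the cost, so for all $\ell\ge1$,

$$
\sum_{j>\ell}p_{i_t}(x_j)(d_j-d_\ell)\le\Lambda G_\ell .
$$

If $\ell'$ is the last index with $d_{\ell'}\le d_\ell+2\Lambda$, it follows that $G_{\ell'}\le G_\ell/2$. Applying this $S$ times from $\ell=1$ gives an index $\ell$ with $d_\ell-d_1\le2S\Lambda$ and $G_\ell\le1/T$. Finish by the tour after this index. The new path has $d_k-d_1\le(2S+1)\Lambda$, and the cost grows by at most $\Lambda G_\ell$.

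(b) Two points within $r/2$ of the same cover point are adjacent. Hence $n_U(r)-1\le\min\{k,4A/r^2\}$. The right side integrates to $4\sqrt{Ak}$, and (5) applies. ∎

Let $\psi(u)=\min\{1,u^2\}$. The next lemma uses the classical link between likelihood ratios and Hellinger distance (see, e.g., [10]).

**Lemma 2.** *With probability at least $1-\delta/5$, at all times and for all $s<S$, we have $\theta\in\Theta_s$ and*

$$
\sum_{\phi\in\mathcal Q_s}\psi\big((\vartheta-\theta)^\top\phi\big)\le\Gamma:=4100\,\kappa D\iota\qquad\text{for all }\vartheta\in\Theta_s .
$$

*Proof.* Let $z\le0$. On $[z-1,z+1]$, the derivative of $\sqrt\sigma$ is

$$
\tfrac12\sqrt\sigma\,(1-\sigma)\ge\frac{e^{-1/2}\sqrt{\sigma(z)}}{2(1+e)}\ge\frac{\sqrt{\sigma(z)}}{13}.
$$

Since $\sqrt\sigma$ is increasing, for every real $z'$,

$$
\sigma(z)\,\psi(z'-z)\le169\big(\sqrt{\sigma(z')}-\sqrt{\sigma(z)}\big)^2. \tag{6}
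$$

Fix $\vartheta'\in\Theta$ and an admissible path. Let $p_\ell=\sigma(z_\ell)$ and $p'_\ell=\sigma(z'_\ell)$ be its probabilities under $\theta$ and $\vartheta'$, and let $h^2=\sum_\ell(\sqrt{p_\ell}-\sqrt{p'_\ell})^2$. At most one index has $p_\ell>1/2$. For that index, apply the reverse triangle inequality to the other coordinates and then (6) at $-z_\ell$:

$$
h^2\ge\big(\sqrt{1-p_\ell}-\sqrt{1-p'_\ell}\big)^2\ge\frac{\psi(z'_\ell-z_\ell)}{169\,\kappa}.
$$

Applying (6) directly to the other indices, we get

$$
\sum_\ell p_\ell\,\psi(z'_\ell-z_\ell)\le338\,\kappa\,h^2. \tag{7}
$$

In what follows, $\sum h^2$ runs over the episodes that contributed to $\mathcal Q_s$. Since $\sum_\ell p_\ell\sqrt{p'_\ell/p_\ell}=1-h^2/2$, the process

$$
\exp\Big(\tfrac12\sum h^2+\tfrac12\big(\mathcal L_s(\theta)-\mathcal L_s(\vartheta')\big)\Big)
$$

is a supermartingale. By Ville's inequality, (4) and (7), with probability at least $1-2e^{-D\iota}$ we have at all times

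$$
\sum h^2\le\mathcal L_s(\vartheta')-\mathcal L_s(\theta)+2D\iota,\qquad
\sum_{\phi\in\mathcal Q_s}\psi\big((\vartheta'-\theta)^\top\phi\big)\le676\,\kappa\sum h^2+D\iota. \tag{8}
$$

Take a union bound over $s$ and over a $1/T$-net of $\Theta$ consisting of at most $(3BT)^D$ points of $\Theta$. The total failure probability is at most $2S(3BT)^De^{-D\iota}\le\delta/5$.

Replacing $\vartheta\in\Theta$ by its net point $\vartheta'$ changes $\mathcal L_s$ by at most 1 and the sum of the $\psi$ terms by at most 2. The first inequality in (8) thus gives $\mathcal L_s(\theta)\le\mathcal L_s(\vartheta)+1+2D\iota$ for all $\vartheta\in\Theta$, so $\theta\in\Theta_s$. If $\vartheta\in\Theta_s$, the same inequality gives $\sum h^2\le6D\iota$ for its net point. The second inequality in (8) then yields the claim. ∎

Call a resolved point, or a record in $\mathcal R_{s,\tau}$, *valid* if $|\theta^\top\phi-c|\le\tau$. The next proof adapts the independence argument of [5] and the matrix comparison of [6, 7]. The weights $\omega$ are a variant of the uncertainty weights of [11].

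**Lemma 3.** *With probability at least $1-\delta/5$, the following holds at the start of every episode $t$ and for every list $\mathcal R_{s,\tau}$. If all its records are valid, then every vantage point with $\|\phi(x)\|_{H_{s,\tau}^{-1}}\le\rho_\tau$ satisfies*

$$
|(\widehat\theta_{s,\tau}-\theta)^\top\phi(x)|\le\tau/32 .
$$

*Proof.* For each episode, draw an independent copy of the object's position for every pair (layer, step) at which the episode could end. Use the copy belonging to the pair at which it does end. That pair is determined before the robot moves, so the law of the process is unchanged.

Fix $t,s,\tau$. Condition on all failure indicators and on all copies belonging to layers below $s$. Everything computed up to and including Step 2 of layer $s$ depends only on the lists of lower layers and on the matrices $H_{s,\cdot}$, and these matrices do not involve the outcomes $Y$. By induction over episodes, the conditioning therefore fixes the lower layers and all entries of the lists $\mathcal R_{s,\cdot}$ except the outcomes. The outcomes from different episodes remain independent and have their original laws.

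Drop the subscripts $s,\tau$ and suppose that the records are valid, which is also determined by the conditioning. Let

$$
\xi=\sum_{\mathcal R}\omega\big(Y-\sigma(\theta^\top\phi)\big)\phi ,
$$

and fix $a$ with $\|a\|_H\le1$. Every record has $\omega\le1$. Because $H$ only grows, every record also has $\omega\|\phi\|_{H^{-1}}\le\rho$.

The contribution of one episode to $a^\top\xi$ is therefore $\sum_\ell a_\ell(Y_\ell-p_\ell)$ with $|a_\ell|\le\rho$. Here $a_\ell=\omega a^\top\phi$ for points recorded in this list, and $a_\ell=0$ for the others. The contribution has mean zero and absolute value at most $2\rho$. By (P), its variance is

$$
\sum_{\ell<j}p_\ell p_j(a_\ell-a_j)^2\le2\sum_\ell p_\ell(1-p_\ell)a_\ell^2 .
$$

By validity, these variances add up to at most $2e^\tau\|a\|_H^2\le3$. Since $\rho\le1/\sqrt\nu$, Bernstein's inequality shows that for $0<b\le\nu$, with probability at least $1-2e^{-b}$,

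$$
|a^\top\xi|\le\sqrt{6b}+\tfrac43\rho b\le4\sqrt b. \tag{9}
$$

We apply (9) in two ways. First, taking $b=\iota$ and $a=H^{-1/2}e_j$ for $j\le D$ gives $\|\xi\|_{H^{-1}}\le4\sqrt{D\iota}$.

Second, in each of the $N$ cells for object $i_t$, choose a feature $\phi'$ with $\|\phi'\|_{H^{-1}}\le\rho$ if there is one. Taking $b=\nu$ and $a=H^{-1}\phi'/\rho$ gives $|\phi'^\top H^{-1}\xi|\le4\rho\sqrt\nu$. Deterministically, $\|H^{-1}\xi\|\le B\|\xi\|_{H^{-1}}\le2\rho BT$. So every $\phi=\phi(x)$ with $\|\phi\|_{H^{-1}}\le\rho$ satisfies

$$
|\phi^\top H^{-1}\xi|\le(4\sqrt\nu+2)\rho .
$$

These bounds fail with probability at most $4De^{-\iota}$. Over the at most $T^3$ triples $(t,s,\tau)$, the total is at most $\delta/5$.

The slopes of $\sigma_{c,\tau}$ lie between $e^{-\tau}\sigma'(c)$ and $e^\tau\sigma'(c)$. For valid records, $\sigma_{c,\tau}(\theta^\top\phi)=\sigma(\theta^\top\phi)$. Applying the mean value theorem to each term of (3) gives

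$$
G(\widehat\theta-\theta)=u:=\xi-B^{-2}\theta
$$

for a symmetric matrix $G$ with $e^{-\tau}H\preceq G\preceq e^\tau H$. Hence $\|H^{1/2}G^{-1}H^{1/2}-I\|\le e^\tau-1\le1.1\tau$. Also $\|B^{-2}\theta\|_{H^{-1}}\le1$. Therefore

$$
\begin{aligned}
|\phi^\top(\widehat\theta-\theta)|&\le|\phi^\top H^{-1}u|+1.1\,\tau\rho\,\|u\|_{H^{-1}}\\
&\le(4\sqrt\nu+3)\rho+1.1\,\tau\rho\,(4\sqrt{D\iota}+1)\\
&\le7\rho\,(\sqrt\nu+\tau\sqrt{D\iota})\le\tau/32 .
\end{aligned}
$$

∎

Let $\mathcal G$ be the intersection of the events in Lemmas 2 and 3. On $\mathcal G$, induction over the steps of the algorithm shows that all resolved points and all records are valid.

**Lemma 4.** *On $\mathcal G$, every episode $t$ satisfies the following.*

*(a) Each path that survives Step 1 of layer $s$ has cost at most $\min_JC_t(J)+2L\epsilon_s+\Lambda/T$. For $s=0$ this also holds outside $\mathcal G$.*

*(b) If a path is followed in Step 4 of layer $s$, its unresolved points have total probability greater than $\epsilon_s/8$.*

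*Proof.* Call $\Delta(x)=p_{i_t}(x)-\underline p(x)$ the *deficit* of $x$. Deficits are nonnegative by validity, and $m(J)=\sum_{x\in J}\Delta(x)$ by (P). On entering layer $s$, every $J\in\mathcal A$ has $m(J)\le\epsilon_s$. This is clear for $s=0$, and for $s>0$ it holds because Step 4 of the previous layer was passed.

(a) By (P), $C_t(J)-\underline C(J)=\sum_\ell\Delta(x_\ell)(d_\ell-d_1)$, which lies in $[0,L\epsilon_s]$. So a path minimizing $C_t$ over $\mathcal A$ is never pruned, and each survivor costs at most $2L\epsilon_s$ more than it does. Now apply Lemma 1(a). At $s=0$ no estimates are used.

(b) Consider a resolved point and put $z=\theta^\top\phi(x)$. Its deficit is the integral of $\sigma'$ over $[c-2\tau,z]$, an interval of length between $\tau$ and $3\tau$. Hence

$$
\Delta(x)\le3\tau\,p_{i_t}(x),\qquad \Delta(x)\le4\tau\sigma'(c),\qquad \tau e^{-\tau}\sigma'(z)\le\Delta(x)\le3\tau e^{3\tau}\sigma'(z). \tag{10}
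$$

After Step 3, the resolved points on the path are of three kinds.

* *Points that were not active.* By the first bound in (10), their total deficit is at most $3\epsilon_s/32$.
* *Blocked points.* Step 2 was passed, so by the second bound their total deficit is at most $\epsilon_s/8$.
* *Points changed in Step 3.* A newly resolved point has its deficit multiplied by at most $3/32$, by the first bound. A point whose radius shrank has its deficit multiplied by at most $\frac3{32}e^{1/16}<\frac18$, by the third. Their total deficit was at most $\epsilon_s$, so it is now at most $\epsilon_s/8$.

Since $m(J)>\epsilon_s/2$, the unresolved points have total deficit greater than $\epsilon_s/8$. For these points the deficit equals the probability. ∎

Among the episodes without failure, let $n_s$ count those that end in Step 2 of layer $s$, and let $n'_s$ count those that end in Step 4. The bound on $n_s'$ below uses the pigeonhole argument of [12].

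**Lemma 5.** *On $\mathcal G$, outside an event of probability at most $Se^{-\iota}$, for all $s<S$,*

$$
n_s\epsilon_s=O\big(D\iota\nu/\epsilon_s+D^2\iota^2\big),\qquad n'_s\epsilon_s=O(\kappa D^2\iota^2).
$$

*Proof.* Let $W_{t,\tau}$ be the sum of $\sigma'(c)$ over the records added to $\mathcal R_{s,\tau}$ in episode $t$. Validity and (P) give $W_{t,\tau}\le e^\tau\le2$, so the trace of $H_{s,\tau}$ grows by at most 2 per episode.

For $M\succeq0$ we have $\det(I+M)\ge1+\operatorname{tr}M$. By the choice of weights, episode $t$ thus multiplies $\det H_{s,\tau}$ by at least $1+\rho_\tau^2W_{t,\tau}\ge\exp(\rho_\tau^2W_{t,\tau}/2)$. It follows that

$$
\sum_tW_{t,\tau}\le2D\log(1+2B^2T)/\rho_\tau^2 .
$$

Each episode counted by $n_s$ has $\sum_\tau\tau W_{t,\tau}>\epsilon_s/32$. The radii form a geometric sequence in $(\epsilon_s/32,1/32]$, so

$$
n_s\epsilon_s=O\Big(D\iota\sum_\tau\big(\nu/\tau+\tau D\iota\big)\Big)=O\big(D\iota\nu/\epsilon_s+D^2\iota^2\big).
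$$

For the second claim, call an entry of $\mathcal Q_s$ *fresh* if its point was unresolved when the object was found there. We place the fresh entries, as they arrive, into $\lceil2^{11}\Gamma\rceil$ buckets.

Let $\phi$ be a new fresh entry. Just before it is appended, the values $\vartheta^\top\phi$ for $\vartheta\in\Theta_s$ span more than $1/16$. So some $u=\vartheta-\theta$ with $\vartheta\in\Theta_s$ has $|u^\top\phi|>1/32$. By Lemma 2, the entries $\phi'$ of some bucket satisfy $\sum\psi(u^\top\phi')\le2^{-11}$, and hence $\sum(u^\top\phi')^2\le2^{-11}$. For this bucket put

$$
M=2^{-13}B^{-2}I+\sum\phi'\phi'^\top .
$$

As $\|u\|\le2B$, we have $\|u\|_M\le1/32$. The Cauchy–Schwarz inequality then gives $\|\phi\|_{M^{-1}}>1$. We put $\phi$ in this bucket, which more than doubles $\det M$.

A bucket therefore holds at most $D\log_2(1+2^{13}B^2T)=O(D\iota)$ entries, and there are $O(\kappa D^2\iota^2)$ fresh entries in all. By Lemma 4(b), each episode counted by $n'_s$ yields a fresh entry with conditional probability greater than $\epsilon_s/8$. The second inequality in (4), with $b=\iota$, completes the proof. ∎

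*Proof of Theorem 1.* Let $s_t$ be the layer in which episode $t$ ends. Put $X_t=\epsilon_{s_t}$ if there is no failure, and $X_t=0$ otherwise. Let $T'$ be the number of episodes without failure. By (4), with probability at least $1-2e^{-\iota}$,

$$
(1-p)\sum_t\epsilon_{s_t}\le2\sum_tX_t+2\iota,\qquad T'\le2(1-p)T+\iota .
$$

These bounds and the conclusions of Lemmas 2–5 hold together with probability at least $1-2\delta/5-(S+2)e^{-\iota}\ge1-\delta$. On that event, Lemma 4(a) and $\Lambda\le L$ give

$$
R_T\le4L\sum_tX_t+4L\iota+L .
$$

Episodes ending in layer $S$ contribute at most 1 to $\sum_tX_t$. Those ending in Step 4 contribute $O(S\kappa D^2\iota^2)$. For those ending in Step 2, fix $\epsilon>0$. The layers with $\epsilon_s\le\epsilon$ contribute at most $\epsilon T'$, and by Lemma 5 the other layers contribute $O(D\iota\nu/\epsilon+SD^2\iota^2)$. Optimizing over $\epsilon$ and using $S=O(\iota)$ gives

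$$
\sum_tX_t=O\big(\sqrt{D\iota\nu T'}+\kappa D^2\iota^3\big).
$$

Finally, insert the bound on $T'$. Since $\nu=O(D\iota)$, the extra term $\sqrt{D\iota^2\nu}$ is absorbed by $\kappa D^2\iota^3$. ∎

## B Hard Object Distributions

In the setting of Theorem 2, let $d_x(J)$ be the distance travelled along $J$ up to the point $x$. For a distribution $P$ on $U$, let $C_P(J)=\mathbb E_{x\sim P}\,d_x(J)$.

We first find a distribution for which two very different orderings are both optimal. The main case uses an equilibrium of a search game; see [13] for such games and their classical relation to tour lengths.

**Lemma 6.** *There are a starting point, a distribution $P$ on $U$ with $\frac1{256k}\le P(x)\le\frac{29}{32}$ for all $x$, and two minimizers $J,J'$ of $C_P$ such that*

$$
\mathbb E_{x\sim P}|d_x(J)-d_x(J')|\ge\Lambda/2048 .
$$

*Proof.* Let $\eta=1/256$. In both cases below, $P=(1-\eta)P_0+\eta\,\mathrm{Unif}(U)$ for some distribution $P_0$.

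*Case 1: some $a,b\in U$ are at distance $r>\Lambda/64$.* Start at the midpoint of a shortest path from $a$ to $b$. Let $P_0$ give mass $\alpha$ to $a$ and $1-\alpha$ to $b$. Let $F_a(\alpha)$ be the least cost among orderings with $a$ before $b$, and define $F_b(\alpha)$ symmetrically. Visiting $a$, then $b$, and finishing by the tour shows that

$$
F_a(\tfrac34)\le\frac r2+(1-\eta)\frac r4+\eta(r+\Lambda)<(1-\eta)\Big(\frac r2+\frac{3r}4\Big)\le F_b(\tfrac34).
$$

Likewise $F_b(\frac14)<F_a(\frac14)$. By continuity, $F_a(\alpha)=F_b(\alpha)$ for some $\alpha\in[\frac14,\frac34]$.

For this $\alpha$ there are minimizers $J,J'$ that visit $a$ and $b$ in opposite orders. Hence

$$
|d_a(J)-d_a(J')|+|d_b(J)-d_b(J')|\ge2r .
$$

The expectation in the lemma is at least $(1-\eta)r/2\ge\Lambda/2048$, and $\max_xP(x)\le\frac34+\eta$.

*Case 2: $U$ has diameter at most $\Lambda/64$.* Start at any $x_0\in U$. Consider the finite zero-sum game in which a hider picks $x\in U$, a searcher picks an ordering $J$, and the searcher pays

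$$
(1-\eta)\,d_x(J)+\eta\,C_{\mathrm{Unif}(U)}(J).
$$

Let $(P_0,\mu)$ be an equilibrium. Every ordering in the support of $\mu$ minimizes $C_P$. The maximum $g=\max_x\mathbb E_{J\sim\mu}d_x(J)$ is attained at every $x$ in the support of $P_0$.

We first bound $g$ from below. Draw $J\sim\mu$ and keep its longest prefix of length at most $2g$. By Markov's inequality, each point lies on this prefix with probability at least $1/2$. For any $r$, consider the $n_U(r)-1$ components that do not contain $x_0$. The first entry into each of them is a separate step longer than $r$. So the prefix has, in expectation, at least $(n_U(r)-1)/2$ steps longer than $r$. Integrating over $r$ and using (5) gives $2g\ge\Lambda/4$. Therefore

$$
\min C_P\ge(1-\eta)g\ge7\Lambda/64. \tag{11}
$$

Going first to a point $x$ and finishing by the tour costs at most $\Lambda/64+(1-P(x))\Lambda$. With (11), this gives $P(x)\le29/32$.

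Now fix $J$ in the support of $\mu$, and set

$$
w=\mathbb E_{x\sim P_0}|d_x(J)-g|,\qquad Z=\{x:|d_x(J)-g|\le\Lambda/64\}.
$$

By Markov's inequality, $P(U\setminus Z)\le\eta+64w/\Lambda$. Consider the path that visits $Z$ first, in the order of $J$, and finishes by the tour. It reaches all of $Z$ within distance $3\Lambda/64$, and the other points within a further $\Lambda$. By (11),

$$
7\Lambda/64\le3\Lambda/64+\eta\Lambda+64w ,
$$

so $w\ge3\Lambda/4096$. By Jensen's inequality,

$$
\mathbb E_{J'\sim\mu}\,\mathbb E_{x\sim P}|d_x(J)-d_x(J')|\ge(1-\eta)w\ge\Lambda/2048 .
$$

Some $J'$ in the support of $\mu$ attains at least this average. ∎

*Proof of Theorem 2.* We follow Assouad's method. Take the starting point, $P$, $J$ and $J'$ from Lemma 6. Let $f(x)=d_x(J')-d_x(J)$, so that $\mathbb E_Pf=0$. Put

$$
v=\tfrac12\big(\operatorname{sign}f-\mathbb E_P\operatorname{sign}f\big),\qquad n=D-1,\qquad \gamma=\frac1{32}\sqrt{\frac{n}{(1-p)T}}\le\frac1{32}.
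$$

Then $|v|\le1$, $\mathbb E_Pv=0$ and $\mathbb E_P[vf]=\frac12\mathbb E_P|f|$. Hence $P^\pm=(1\pm\gamma v)P$ are distributions, with all values in $[\frac1{512k},\frac{15}{16}]$.

Let $r^\pm(K)=C_{P^\pm}(K)-\min C_{P^\pm}$. Every ordering $K$ has $C_{P^+}(K)+C_{P^-}(K)\ge2\min C_P$. On the other hand, $C_{P^+}(J)+C_{P^-}(J')=2\min C_P-\gamma\,\mathbb E_P[vf]$. Thus

$$
r^+(K)+r^-(K)\ge\gamma\Lambda/4096\qquad\text{for every }K. \tag{12}
$$

For each $x\in U$, fix a location seen only from $x$. For $\zeta\in\{\pm1\}^n$, place object $i$ at that location with probability $P^{\zeta_i}(x)$. Then (P) holds and $\kappa\le16$.

We next realize these instances with one feature map. Let $z^\pm=\sigma^{-1}(P^\pm)$ and $b_0=\log(512k)$. Then $|z^\pm|\le b_0$. The derivative of $\sigma^{-1}(q)$ with respect to $\log q$ is $1/(1-q)$, so $|z^+-z^-|\le16\log\frac{1+\gamma}{1-\gamma}\le40\gamma$. Define

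$$
\phi(i,x)=\frac{z^+(x)+z^-(x)}{4b_0}\,e_D+\frac{z^+(x)-z^-(x)}{80\gamma}\,e_i,\qquad
\theta_\zeta=2b_0e_D+40\gamma\sum_{i\le n}\zeta_ie_i .
$$

Then $\|\phi(i,x)\|\le1$ and $\theta_\zeta^\top\phi(i,x)=z^{\zeta_i}(x)$. Since $(1-p)T\ge D^2$, also $\|\theta_\zeta\|\le2b_0+2\le B$.

Present the objects cyclically, so that each appears at most $2T/n$ times. We have $\mathrm{KL}(P^+\|P^-)\le\chi^2(P^+\|P^-)\le5\gamma^2$, and failed episodes reveal nothing about $\zeta$. Consider two sign vectors that differ only in coordinate $i$. The laws of the planner's run have KL divergence at most $10(1-p)T\gamma^2/n<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

By (12), in each episode with object $i$, the expected excess costs under the two sign vectors add up to at least $\gamma\Lambda/2^{13}$. Averaging over $\zeta$ and summing over episodes gives expected regret at least

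$$
(1-p)T\gamma\Lambda/2^{14}=2^{-19}\Lambda\sqrt{(1-p)(D-1)T}.
$$

∎

*Proof of Proposition 3.* (a) We use a revealing-action argument of the kind in [14]. Let $u_1,u_2,u_3$ be the vertices of a unit equilateral triangle in an empty room. The robot starts at $u_1$, and the visibility radius is $0.55$. Let $\gamma=T^{-1/3}/10$. Put mass $1/5$ on each vertex, mass $1/5\pm\gamma$ on the midpoint of $u_1u_2$, and mass $1/5\mp\gamma$ on the midpoint of $u_1u_3$.

The detection probabilities are $3/5$, $2/5\pm\gamma$ and $2/5\mp\gamma$. They are realized by one-hot features with $\|\theta\|\le2$. The two orderings that begin at $u_1$ cost $6/5\mp\gamma$ and $6/5\pm\gamma$, and their feedback has the same law under both signs. Every other ordering costs at least $7/5$, and its feedback laws have KL divergence at most $60\gamma^2$.

Suppose that under the sign $+$ the other orderings are used at least $1/(120\gamma^2)$ times in expectation. Then the regret is $\Omega(\gamma^{-2})$. Otherwise the laws of the two runs are within total variation $1/2$. The two excess costs of any ordering add up to at least $2\gamma$, so under one of the signs the regret is at least $\gamma T/2$. Both bounds are $\Omega(T^{2/3})$.

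(b) We embed in the plane a needle-in-a-haystack instance of the kind in [15]. Let $M=2T$, let $u_1,\dots,u_M$ be distinct planar unit vectors, and let the visibility radius be 1. The object is either at the origin or at one of the sites $u_j/2$. The admissible sets are the pairs $\{a_j,b_j\}$ with

$$
a_j=-(\tfrac12+\eta)u_j,\qquad b_j=\tfrac32u_j .
$$

For small $\eta>0$, among the possible positions $b_j$ sees only site $j$, and $a_j$ sees exactly the others. So (P) holds. The feasible set consists of the two circles carrying these points, joined by a spiral corridor of length 100. The robot starts at $b_1$. Then $\mathrm{dist}(b_1,b_j)\le5$ and $100\le\mathrm{dist}(b_j,a_{j'})\le107$ for all $j,j'$, so $\Lambda\le214$.

By a volume argument, there are unit vectors $w_1,\dots,w_M$ in dimension $O(\log M)$ with pairwise inner products at most $1/2$. For $l\in[M]$, set

$$
\phi(b_j)=-\phi(a_j)=(w_j,1)/\sqrt2,\qquad \theta_l=2\sqrt2\,\log(8M)\,(w_l,-1).
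$$

Give site $j$ the mass $\sigma(\theta_l^\top\phi(b_j))$, and put the remaining mass at the origin. Site $l$ has mass $1/2$, and every other site has mass at most $1/(8M)$. Moreover $\kappa\le1+(8M)^4$. The path $\langle b_l,a_l\rangle$ costs at most 59 and every other path costs at least 87, so the gap is at least $\Lambda/8$.

Fix the planner's random seed, and consider the run in which the object is always found at an $a$-point. This run uses at most $T=M/2$ pairs. A uniformly random $l$ avoids all of them with probability at least $1/2$. In that case the true run agrees with this one with probability at least $1-T/(8M)=15/16$. The expected regret is therefore at least $\frac{15}{32}\cdot\frac{\Lambda T}8\ge\frac{\Lambda T}{20}$. ∎
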